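# The Influence Function Expansion of Halfspace Depth without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample halfspace depth of a point has an influence function expansion when the optimal halfspace is unique. Known rates for the remainder also require differentiability and nondegeneracy. We study the expansion without these hypotheses, in fixed dimension $p\ge2$. For every absolutely continuous distribution $F$, it holds at $F$-almost every point. Now fix a contour whose level lies strictly between zero and the maximal depth. Suppose that the density is bounded away from zero near this contour and has a bounded, integrable, radially decreasing majorant. Then the $L^3$ norm of the remainder along the contour has exact order $n^{-2/3}$. The density may be discontinuous, and the contour may have corners and flat faces. Planar examples show that 3 is the only exponent for which the order does not depend on the distribution. Under the same conditions, the error of the Normal approximation has $L^3$ norm of exact order $n^{-1/6}$. With an additional continuity condition, we find the limit law of the remainder at almost every point of the contour.

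*AMS subject classifications:* 62G35, 62G20, 62H12, 52A20.

*Key words and phrases:* halfspace depth; depth contour; influence function; von Mises expansion; Berry–Esseen bound.

## 1. INTRODUCTION

Halfspace depth [18] ranks the points of $\mathbb R^p$ by the smallest probability of a closed halfspace containing them, and its contours serve as multivariate quantiles [4, 11]. Romanazzi [14] computed the influence function of the depth $d(x)$ of a point $x$. When a single halfspace $H_x$ is optimal, his result gives the expansion

$$d_n(x)=d(x)+\frac1n\sum_{i=1}^n\{\mathbf 1(X_i\in H_x)-d(x)\}+R_n(x)\tag{1}$$

of the sample depth. He observed that $R_n(x)\le0$ and argued that its mean is $O(n^{-2/3})$ under the conditions of Nolan [12]. His simulations showed that the resulting Normal approximation can be poor.

Massé [9] proved that $R_n(x)=o_P(n^{-1/2})$ when hyperplanes have probability zero and the optimal halfspace is unique. He also showed that the depth process need not converge weakly in the uniform norm. The rate $n^{-2/3}$ comes from cube-root asymptotics [8, 12], which require the halfspace probability to have a nonsingular Hessian at the optimal direction. Later work gives influence functions for the deepest point [3] and for depth-based quantile functions [20], as well as concentration and strong limit theorems for depth regions [1, 6]. Uniqueness is again the condition for a Gaussian limit in the recent extension of halfspace depth by Molchanov and Nagy [10].

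These hypotheses are hard to verify outside special models, and even smooth symmetric densities can have contours with corners [5]. Without them, the only general bound on $R_n$ known to us is $O(n^{-1/2})$, the order of the linear term itself.

We first prove that the optimal halfspace is unique $F$-almost everywhere for every absolutely continuous $F$. Our main result, Theorem 2, is that

$$c\,n^{-2}\le\int_\Gamma E|R_n(x)|^3\,d\sigma(x)\le C\,n^{-2}.$$

Here $\Gamma$ is any contour of level strictly between zero and the maximal depth, and $\sigma$ is surface measure. The only assumptions are an upper and a lower bound on the density (Condition A below). Roughly, the cube of the remainder measures the curvature of the contour. A closed convex surface can spread its curvature or concentrate it on edges, but the total is bounded above and below.

Our probabilistic tools are those of Kim and Pollard [8]. The use of almost-everywhere curvature follows Schütt and Werner [17] and Schütt [16]. The rolling-ball estimate of [17] would give the upper bound for exponents below 3. For the exponent 3, and for the lower bound, we use a dyadic stopping argument of Calderón–Zygmund type.

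Section 2 fixes notation. Section 3 treats the expansion and its remainder. Section 4 deals with leave-one-out influence values and the Normal approximation. Examples are given in Section 5 and comments in Section 6.

## 2. HALFSPACE DEPTH AND ITS CONTOURS

The dimension $p\ge2$ is fixed. Let $X_1,\dots,X_n$ be independent with distribution $F$, and let $F_n$ be their empirical distribution. For a unit vector $u$ put $H(x,u)=\{z:u^T(z-x)\ge0\}$.

**Definition 1.** The depth of $x$ is $d(x;F)=\inf_uF(H(x,u))$. A direction $u$ attaining the infimum is *optimal* at $x$, and so is $H(x,u)$. We write $d(x)=d(x;F)$ and $d_n(x)=d(x;F_n)$.

**Definition 2.** For $0<\alpha<\sup d$, the region of level $\alpha$ is $D=\{x:d(x)\ge\alpha\}$. Its contour is $\Gamma=\partial D$, with surface measure $\sigma$.

If $F$ vanishes on hyperplanes, then $F(H(x,u))$ is continuous in $(x,u)$. In that case optimal directions exist, $D$ is compact and convex with nonempty interior, and $d=\alpha$ on $\Gamma$. A point of $\Gamma$ is *regular* if $D$ has exactly one outer unit normal there. By Alexandrov's theorem, $\Gamma$ is regular, and even twice differentiable, at $\sigma$-almost every point [15].

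**Condition A.** The level satisfies $0<\alpha<\sup d$, and $F$ has a density $f$ such that

(i) $f(z)\le g(|z|)$, where $g$ is bounded and nonincreasing and $\int_{\mathbb R^p}g(|z|)\,dz<\infty$;

(ii) $f\ge m>0$ at all points within some distance $\rho>0$ of $\Gamma$.

Part (ii) holds at every level if the support is convex and $f$ is locally bounded away from zero in its interior, since $D$ is then a compact subset of that interior. Thus Condition A covers all log-concave densities, all multivariate $t$ densities, and all measurable densities lying between two positive constants on a convex body.

We decrease $\rho$ so that $D$ contains a ball with centre $o$ and radius $\rho$, and lies in $\{|z|\le1/\rho\}$. Positive constants $c,C$ may change from line to line. They depend only on $p,g,m,\rho$ and on any subscripts shown. We write $\asymp$ for a two-sided bound with such constants. Note that $c\le\alpha\le1/2$ and $\sigma(\Gamma)\asymp1$.

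LEMMA 1. *Assume Condition A, and let $u,v$ be unit vectors.*

(a) *Every slab of width $s$ has probability at most $Cs$.*

(b) *For $x\in\Gamma$, $F(H(x,u)\setminus H(x,v))\ge c|u-v|$. If $|u-v|\le\theta$, then $H(x,u)\triangle H(x,v)$ is contained in $W=\{z:|u^T(z-x)|\le\theta|z-x|\}$, and $F(W)\le C\theta$.*

(c) *For all $x,x'\in D$, $F(H(x,u))\ge\alpha+c\,u^T(x'-x)$.*

*Proof.* (a) The integral of $f$ over any hyperplane is at most $\int_{\mathbb R^{p-1}}g(|y|)\,dy<\infty$.

(b) The wedge $H(x,u)\setminus H(x,v)$ fills a fraction at least $|u-v|/(2\pi)$ of the ball of radius $\rho$ about $x$. On the symmetric difference, $u^T(z-x)$ and $v^T(z-x)$ lie on opposite sides of zero, which gives the inclusion. Finally, $f(z)\le g((|z-x|-1/\rho)_+)$. This majorant is integrable and spherically symmetric about $x$, and $W$ fills a fraction at most $C\theta$ of each sphere about $x$.

(c) It suffices to take $x'\in\Gamma$ maximizing $u^Tx'$ over $D$. Put $s=u^T(x'-x)\in[0,2/\rho]$. Then $F(H(x',u))\ge\alpha$, and the slab $H(x,u)\setminus H(x',u)$ meets the ball of radius $\rho$ about $x'$ in volume at least $cs$. ∎

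By (c), $d>\alpha$ in the interior of $D$, and every optimal direction at $x\in\Gamma$ is an outer normal of $D$. At a regular point, therefore, the outer normal is the unique optimal direction.

## 3. INFLUENCE FUNCTION

3.1. *Validity of the expansion.* Put $d_z(x)=\inf\{F(H(x,u)):z\notin H(x,u)\}$, with $\inf\emptyset=\infty$. Separating the halfspaces that contain $z$ from the others, as in [14], gives

$$d(x;(1-\varepsilon)F+\varepsilon\delta_z)=\min\{(1-\varepsilon)d(x)+\varepsilon,\ (1-\varepsilon)d_z(x)\}.$$

The influence function is therefore

$$IF(z;x)=\mathbf 1\{d_z(x)>d(x)\}-d(x).\tag{2}$$

If $F$ vanishes on hyperplanes and $z\ne x$, the indicator equals one exactly when $z$ is interior to *every* optimal halfspace. This agrees with the three cases computed in [14, Section 3.1]. The summary formula there assigns ties to the other branch, so the union of optimal halfspaces in that paper should be an intersection.

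Suppose that the optimal direction $u_x$ is unique, and write $H_x=H(x,u_x)$. The remainder in (1) is $R_n(x)=d_n(x)-F_n(H_x)$. Define

$$\Delta(u)=F(H(x,u))-d(x),\qquad Z_n(u)=(F_n-F)(H_x)-(F_n-F)(H(x,u)),$$

and let $\hat u_n$ be a measurable choice of a direction that is optimal for $F_n$. Then

$$0\le-R_n(x)=\sup_u\{Z_n(u)-\Delta(u)\}=Z_n(\hat u_n)-\Delta(\hat u_n).\tag{3}$$

In particular, the downward bias $b_n(x)=d(x)-Ed_n(x)$ equals $E|R_n(x)|$.

THEOREM 1. (a) *For any distribution $F$, the points of its support that have more than one optimal direction are covered by countably many Lipschitz hypersurfaces.*

(b) *Suppose that $F$ vanishes on Lipschitz hypersurfaces, as it does if it has a density. Then $F$-almost every $x$ has a unique optimal direction, and*

$$\int E|\sqrt n\,R_n(x)|^q\,dF(x)\to0\qquad\text{for every }q\ge1.$$

*Moreover, $\sqrt n(d_n-d)$ converges weakly in $L^2(F)$ to the centred Gaussian process with covariance $F(H_x\cap H_y)-d(x)d(y)$.*

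*Proof.* (a) For a unit vector $w$ and an integer $k\ge1$, let $E_{w,k}$ be the set of support points that have optimal directions $u,v$ with $u^Tw>1/k$ and $v^Tw<-1/k$. If $u\ne v$, these inequalities hold for all $w$ near $(u-v)/|u-v|$ and all large $k$. Hence countably many sets $E_{w,k}$ cover the points in question.

Let $\mathcal C=\{z\ne0:|z/|z|-w|<1/k\}$, and suppose that $x,y\in E_{w,k}$ and $y-x\in\mathcal C$. Take $u$ optimal at $x$ with $u^Tw>1/k$, and $v$ optimal at $y$ with $v^Tw<-1/k$. Then $s=u^T(y-x)>0$ and $x\in H(y,v)$, so

$$d(x)\le F(H(y,v))=d(y)\le F(H(y,u))\le d(x)-F\{z:0<u^T(z-x)<s\}.$$

The open slab on the right has probability zero, so it misses the support. Consequently $x+\mathcal C$ contains no point of $E_{w,k}$ at distance less than $s$ from $x$.

Thus, whether or not such a $y$ exists, each $x\in E_{w,k}$ has an integer $j$ such that $x+\mathcal C$ contains no point of $E_{w,k}$ within distance $1/j$ of $x$. Split $E_{w,k}$ according to $j$, and then into countably many pieces of diameter less than $1/j$. No difference of two points in the same piece lies in $\mathcal C\cup(-\mathcal C)$. Each piece is therefore contained in the graph of a Lipschitz function over $w^\perp$.

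(b) Hyperplanes are null, so optimal directions exist. By (a) they are unique $F$-almost everywhere. At a point of uniqueness we use the argument of [9]. By (3) and the uniform law of large numbers, $\Delta(\hat u_n)\to0$. Hence $\hat u_n\to u_x$ and $F(H(x,\hat u_n)\triangle H_x)\to0$. Asymptotic equicontinuity of the empirical process over halfspaces gives $\sqrt nZ_n(\hat u_n)\to0$ in probability, so $\sqrt nR_n(x)\to0$ in probability.

Also $\sqrt n|R_n(x)|\le2\sqrt n\sup_H|F_n(H)-F(H)|$, and every moment of the right side is bounded in $n$ [19, Theorem 2.14.1]. Uniform integrability and dominated convergence prove the displayed limit. The last assertion follows from (1) and the central limit theorem in the Hilbert space $L^2(F)$. ∎

3.2. *Order of the remainder.* Write $\|Y\|_q=(E|Y|^q)^{1/q}$. Under Condition A the remainder is defined at all regular points, hence $\sigma$-almost everywhere on $\Gamma$.

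THEOREM 2. *Assume Condition A. For all $n\ge1$ and $q\ge1$,*

$$c\,n^{-2}\le\int_\Gamma b_n(x)^3\,d\sigma(x)\le\int_\Gamma\|R_n(x)\|_q^3\,d\sigma(x)\le C_q\,n^{-2}.$$

We need two lemmas. The first is proved in Appendix 1.

LEMMA 2. *Assume Condition A. For regular $x\in\Gamma$ and $0<\lambda\le1$, put $T_n(\lambda)=\sup_u\{|Z_n(u)|-\lambda|u-u_x|\}$. Then $\|T_n(\lambda)\|_q\le C_q/(n\lambda)$ for every $q\ge1$.*

For the second, let $\mu$ be a finite measure on a bounded half-open interval $I_0$. Consider $I_0$ and the half-open dyadic intervals obtained from it by repeated bisection. Call such an interval $I$ *heavy* if $n|I|^2\mu(I)>1$. Call it a *leaf* if it is heavy and neither of its halves is.

LEMMA 3. *The leaves are disjoint and satisfy $1<n|I|^2\mu(I)\le8$. Moreover,*

$$\sum_{I\text{ heavy}}|I|^{-2}\le\frac43\sum_{I\text{ leaf}}|I|^{-2}\le\frac43\,n\mu(I_0).$$

*If $I_0$ is heavy, then also $n\mu(I_0)\le8\sum_{I\text{ heavy}}|I|^{-2}$.*

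*Proof.* There are finitely many heavy intervals, and the parent of a heavy interval is heavy. So the leaves are disjoint and each heavy interval contains a leaf. A leaf $I$ and its ancestors contribute at most $|I|^{-2}(1+4^{-1}+4^{-2}+\cdots)$ to the first sum, and $|I|^{-2}<n\mu(I)$. This proves the display.

A non-heavy half $J$ of $I$ has $n\mu(J)\le4|I|^{-2}$, which gives the bound 8 for leaves. If $I_0$ is heavy, the non-heavy halves of heavy intervals partition $I_0$. Summing over them gives the last assertion. ∎

*Proof of Theorem 2.* The middle inequality holds because $b_n=\|R_n\|_1$.

*Step 1: charts.* Take orthonormal coordinates $(y,s)\in\mathbb R^{p-1}\times\mathbb R$ with origin $o$, and put $\varphi(y)=\min\{s:(y,s)\in D\}$. This function is convex and bounded by $2/\rho$ in absolute value on $|y|\le\rho$. It is therefore $C$-Lipschitz on $|y|\le\rho/2$.

Let $a=\rho/(8\sqrt p)$, and call the graph of $\varphi$ over $Q=[-a,a]^{p-1}$ a chart. It contains every point of $\Gamma$ whose direction from $o$ is within $c$ of $-e_p$. Hence at most $C$ charts, in different frames, cover $\Gamma$. On a chart, $d\sigma\asymp dy$. The point $x=(y,\varphi(y))$ is regular exactly when $\varphi$ is differentiable at $y$, and then $u_x$ is the unit vector along $(\nabla\varphi(y),-1)$.

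*Step 2: a local length scale.* For $y\in Q$ and $i<p$, let $\mu_i$ be the second derivative of $\varphi$ along the line through $y$ parallel to $e_i$. It is a measure on $I_0=[-4a,4a)$ of mass at most $C$. Let $\ell_i(y)$ be the largest $l\in\{a,a/2,a/4,\dots\}$ such that

$$n\,l^2\,\mu_i([y_i-l,y_i+l])\le3.\tag{4}$$

Put $\ell=\min_i\ell_i(y)$. Then (4) holds with $l=\ell$ for every $i$. We claim that

$$\ell\ge cn^{-1/2},\qquad\int_Q\ell^{-3}\,dy\le Cn.\tag{5}$$

The first bound follows from $\mu_i(I_0)\le C$. For the second, fix a line parallel to $e_i$. If $\ell_i(y)<a$, then (4) fails for $l=2\ell_i(y)$. The interval $[y_i-l,y_i+l]$ meets three dyadic intervals of length $l$, so one of them, say $I$, is heavy. Then $y_i$ is within distance $|I|$ of $I$, and $\ell_i(y)=|I|/2$. By Lemma 3,

$$\int_{-a}^a\ell_i^{-3}\,dy_i\le2a^{-2}+\sum_{I\text{ heavy}}3|I|\cdot8|I|^{-3}\le Cn.$$

Integrating over the lines and summing over $i$ proves (5).

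*Step 3: the upper bound.* Let $x=(y,\varphi(y))$ be regular. We show that, for every unit vector $u$,

$$\Delta(u)\ge c\,\ell\,|u-u_x|-\frac C{n\ell}.\tag{6}$$

If $|u+u_x|\le\rho^2/4$, then $u^T(o-x)\ge\rho/2$, because $-u_x^T(o-x)\ge\rho$ and $|o-x|\le2/\rho$. In this case (6) follows from Lemma 1(c).

Now let $|u+u_x|>\rho^2/4$. Convexity and (4) give

$$0\le\varphi(y\pm\ell e_i)-\varphi(y)\mp\ell\,\partial_i\varphi(y)\le\frac3{n\ell}.$$

Apply Lemma 1(c) with $x'=(y\pm\ell e_i,\varphi(y\pm\ell e_i))$. Writing $\tau_i=(e_i,\partial_i\varphi(y))$, we obtain

$$C\Delta(u)\ge\ell\max_i|u^T\tau_i|-\frac3{n\ell}.$$

The vectors $\tau_i$ span $u_x^\perp$, and their Gram matrix is at least the identity. Therefore

$$\sum_i(u^T\tau_i)^2\ge1-(u^Tu_x)^2=\tfrac14|u-u_x|^2|u+u_x|^2\ge c|u-u_x|^2,$$

and (6) follows.

We may assume that $c\le1$ in (6). With $\lambda=c\ell/2$, relations (3) and (6) give

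$$0\le-R_n(x)\le T_n(\lambda)+\frac C{n\ell}-\lambda|\hat u_n-u_x|.$$

By Lemma 2,

$$\|R_n(x)\|_q\le\frac{C_q}{n\ell},\qquad E|\hat u_n-u_x|\le\frac C{n\ell^2}.\tag{7}$$

Cube the first inequality, integrate using (5), and sum over the charts. This proves the upper bound.

*Step 4: lines that carry curvature.* Choose the frame so that a point of $D$ farthest from $o$ is $(0,-h)$, where $0<h\le2/\rho$. Then $\varphi(0)=-h$ and $\varphi(y)\ge-h+|y|^2/(2h)$. Hence

$$\varphi(y+ae_1/2)+\varphi(y-ae_1/2)-2\varphi(y)\ge c$$

at $y=0$. By the Lipschitz bound, such an inequality also holds whenever $y_1=0$ and $|y|\le c$. On the line through such a $y$ parallel to $e_1$, the second derivative $\mu$ of $\varphi$ therefore satisfies $\mu([-a/2,a/2])\ge c$. When $p=2$ there is just one such line.

For almost every one of these lines, $\varphi$ is differentiable at almost every point of the line. Fix such a line. By translating an interval of length $3a/2$, choose a new $I_0$ with $[-a/2,a/2]\subset I_0\subset[-a,a]$ such that $\varphi$ is differentiable at all endpoints of its dyadic intervals.

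For large $n$, $I_0$ is heavy, and Lemma 3 gives $\sum_{I\text{ leaf}}|I|^{-2}\ge cn$. Let $\delta$ be a small constant, chosen in Step 5. Leaves longer than $\delta$ contribute at most $2a\delta^{-3}$ to this sum. So, for $n\ge n_0=n_0(p,g,m,\rho)$,

$$\sum_{I\text{ leaf},\ |I|\le\delta}|I|^{-2}\ge cn.\tag{8}$$

*Step 5: the lower bound.* Let $I$ be a leaf in (8), and let $x$ be a regular point of the graph over $I$. At one endpoint of $I$, the slope $\partial_1\varphi$ differs from its value at $x$ by at least $\mu(I)/2$. Let $x'$ be the point of the graph over that endpoint, and put $v=u_{x'}$. The unit normal is a bi-Lipschitz function of a bounded gradient, and $\varphi$ is convex. Thus

$$|v-u_x|\ge c\mu(I),\qquad0\le v^T(x'-x)\le|I|\mu(I).$$

Since $F(H(x',v))=\alpha$, Lemmas 1(a) and 3 give $\Delta(v)\le C|I|\mu(I)\le C/(n|I|)$.

Consider

$$S=\sum_{j=1}^n\{\mathbf 1(X_j\in H_x)-\mathbf 1(X_j\in H(x,v))\}\le n|R_n(x)|.$$

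By Lemma 1(b), each summand takes each of the values $1$ and $-1$ with probability at least $c\mu(I)$. Hence $s^2=\operatorname{Var}S\ge cn\mu(I)\ge c|I|^{-2}$. It follows that $ES=-n\Delta(v)\ge-C's$, where $C'$ does not depend on $\delta$. The Berry–Esseen theorem gives

$$P(S\ge s)\ge1-\Phi(1+C')-C/s.$$

Since $s\ge c/\delta$, we can fix $\delta$ so that the right side is at least a positive constant. Then $b_n(x)\ge cs/n\ge c/(n|I|)$.

The integral of $b_n^3$ over $I$ is therefore at least $cn^{-3}|I|^{-2}$. By (8), its integral along the line is at least $cn^{-2}$. Integration over the lines proves the lower bound for $n\ge n_0$.

Finally, $R_n(x)=-1$ when all observations are interior to $H_x$. So $b_n(x)\ge\alpha^n$, which covers $n<n_0$. ∎

3.3. *Limit of the remainder.* Let $\Gamma$ be twice differentiable at $x$. Take coordinates with origin $x$ and $u_x=-e_p$. Near $x$, the contour is the graph of a convex function

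$$\varphi(y)=\tfrac12y^TAy+o(|y|^2).$$

The curvature matrix $A$ may be singular. Put $\beta=\int f(y,0)\,dy$, and let $B$ be the continuous centred Gaussian process on $\mathbb R^{p-1}$ with

$$B(0)=0,\qquad E\{B(t)-B(t')\}^2=\int|(t-t')^Ty|\,f(y,0)\,dy.$$

Define

$$M_x=\sup_{y\in\mathbb R^{p-1}}\Big\{B(Ay)-\frac\beta2\,y^TAy\Big\}.$$

THEOREM 3. *Assume Condition A.*

(a) *Suppose that $\Gamma$ is twice differentiable at $x$, and that $f$, as a function on $\mathbb R^p$, is continuous at almost every point of the tangent hyperplane. Then $-n^{2/3}R_n(x)\to M_x$ in distribution, and all moments converge.*

(b) *If this continuity assumption holds for $\sigma$-almost every $x$, then for $0<r<3$,*

$$n^{2r/3}\int_\Gamma b_n^r\,d\sigma\to\int_\Gamma(EM_x)^r\,d\sigma(x)<\infty.$$

The proof is in Appendix 2. It uses no derivative of $f$. The continuity assumption holds for every log-concave density, because a hyperplane through the interior of the support meets the boundary of the support in a set of $(p-1)$-dimensional measure zero.

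For $p=2$, let $\kappa$ be the curvature at $x$ and put $\gamma=\int|y|f(y,0)\,dy$. Brownian scaling gives

$$EM_x=m_0\,(\gamma^2\kappa/\beta)^{1/3}.\tag{9}$$

Here $m_0\approx0.996$ is the expected maximum of two-sided Brownian motion minus $t^2/2$ [7]. The coefficient of $n^{-2/3}$ in the integrated bias is thus a weighted affine length of the contour.

3.4. *Properties of the remainder.* Condition A is assumed throughout this subsection.

1. By Theorem 2, $\sigma\{x:\|R_n(x)\|_q>t\}\le C_q/(n^2t^3)$. Outside a part of the contour of measure $\varepsilon$, therefore, $\|R_n(x)\|_q\le C_q\varepsilon^{-1/3}n^{-2/3}$. The part where the remainder is comparable with the linear term has measure $O(n^{-1/2})$.

2. By (5) and (7), $b_n\le Cn^{-1/2}$. Combining this bound with Theorem 2 and Hölder's inequality gives, for every $r>0$,
$$c_r\min\{n^{-2r/3},n^{-(r+1)/2}\}\le\int_\Gamma b_n^r\,d\sigma\le C_r\max\{n^{-2r/3},n^{-(r+1)/2}\}.\tag{10}$$
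The two rates agree only at $r=3$. Section 5 shows that both occur for every $r>1$.

3. Suppose that Condition A holds with the same $g,m,\rho$ at all levels in $[\alpha_1,\alpha_2]$, where $\alpha_1<\alpha_2$. The depth is Lipschitz by Lemma 1(a). In the band $\{\alpha_1<d<\alpha_2\}$ it decreases at rate at least $c$ along an optimal direction, so $|\nabla d|\asymp1$ almost everywhere there. The coarea formula gives
$$\int_{\{\alpha_1<d<\alpha_2\}}E|R_n(x)|^3\,dx\asymp(\alpha_2-\alpha_1)\,n^{-2}.$$

## 4. SAMPLE INFLUENCE

For a function $h$ on $\Gamma$, write $[h]_r=(\int_\Gamma|h|^r\,d\sigma)^{1/r}$.

4.1. *Leave-one-out values.* Let $d_{n-1}^{(i)}$ be the sample depth computed without $X_i$. The sample influence value of [14] is

$$(n-1)\{d_n(x)-d_{n-1}^{(i)}(x)\}=J_i-d_n(x),$$

where $J_i=nd_n(x)-(n-1)d_{n-1}^{(i)}(x)\in\{0,1\}$. Put $\pi_n(x)=P\{J_i\ne\mathbf 1(X_i\in H_x)\}$. This is the expected fraction of observations that the sample influence and the population influence (2) place on different branches.

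PROPOSITION 1. *Under Condition A, $[\pi_n]_{3/2}\asymp n^{-1/3}$ for all large $n$.*

*Proof.* Put $\epsilon_n(x)=E|\hat u_n-u_x|$. Let $\hat H=H(x,\hat u_{n-1})$ be optimal for the first $n-1$ observations. If $X_n\notin\hat H$, then $J_n=0$. By independence and Lemma 1(b),

$$\pi^+:=P(J_n=1,X_n\notin H_x)\le EF(\hat H\setminus H_x)\le C\epsilon_{n-1},$$

$$\pi^-:=P(J_n=0,X_n\in H_x)\ge EF(H_x\setminus\hat H)\ge c\epsilon_{n-1}.$$

Every observation in a halfspace that is optimal for $F_n$ has $J_i=1$. Hence $\sum_iJ_i\ge nd_n(x)$, and $\pi^--\pi^+=\alpha-EJ_n\le b_n$. It follows that

$$c\epsilon_{n-1}\le\pi_n\le C\epsilon_{n-1}+b_n.$$

By (5) and (7), $[\epsilon_n]_{3/2}\le Cn^{-1/3}$. Together with (10), this proves the upper bound.

For the lower bound, (3) and Lemma 2 give $b_n\le\lambda\epsilon_n+C/(n\lambda)$ for $0<\lambda\le1$. The choice $\lambda=(1+n\epsilon_n)^{-1/2}$ yields $nb_n^2\le C(\epsilon_n+1/n)$. By Theorem 2, for large $n$,

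$$[\epsilon_n]_{3/2}\ge cn[b_n]_3^2-C/n\ge cn^{-1/3}.\qquad∎$$

4.2. *Normal approximation.* For $x\in\Gamma$ put

$$K_n(x)=\sup_t\left|P\left(\frac{\sqrt n\,(d_n(x)-\alpha)}{\sqrt{\alpha(1-\alpha)}}\le t\right)-\Phi(t)\right|.$$

PROPOSITION 2. *Under Condition A, $[K_n]_3\asymp n^{-1/6}$ for all large $n$.*

*Proof.* We use an inequality of Chen and Shao [2, Theorem 2.1]. Let $V=\sum_i\xi_i$, where $\xi_i$ is a centred function of $X_i$ and $EV^2=1$. Let $U$ be a function of the sample, and let $U_i$ be a function of the sample without $X_i$. Then

$$\sup_t|P(V+U\le t)-\Phi(t)|\le6.1\sum_iE|\xi_i|^3+E|VU|+\sum_iE|\xi_i(U-U_i)|.$$

Let $x$ be regular and put $s^2=n\alpha(1-\alpha)$. Take $\xi_i=\{\mathbf 1(X_i\in H_x)-\alpha\}/s$ and $U=nR_n(x)/s$. Take $U_i=(n-1)R_{n-1}^{(i)}(x)/s$, where the remainder is computed without $X_i$. Then $s(U-U_i)=J_i-\mathbf 1(X_i\in H_x)$, so

$$K_n\le C\big(n^{-1/2}+\sqrt n\,\|R_n\|_2+\pi_n\big).$$

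Since $\int\pi_n^3\,d\sigma\le\int\pi_n^{3/2}\,d\sigma\le Cn^{-1/2}$, Theorem 2 gives the upper bound.

For the lower bound, recall that $U\le0$, and that $\|U\|_2\le C$ by (5) and (7). For $L\ge1$, the Berry–Esseen theorem for $V$ gives

$$\begin{aligned}4L(K_n+Cn^{-1/2})&\ge\int_{-2L}^{2L}P(V+U\le t<V)\,dt\\&\ge E\big[|U|\,\mathbf 1(|V|\le L,\ |U|\le L)\big]\ge E|U|-C\|U\|_2/L.\end{aligned}$$

The last step uses the Cauchy–Schwarz and Chebyshev inequalities. By Theorem 2, both $E|U|$ and $\|U\|_2$ have $L^3(\sigma)$ norm of exact order $n^{-1/6}$. Taking these norms, with $L$ a large enough constant, completes the proof. ∎

## 5. ILLUSTRATIONS

5.1. *Normal distribution.* For the standard Normal law, $b_n$ is constant on each contour. Theorem 2 then shows that $\int_\Gamma b_n^r\,d\sigma$ has exact order $n^{-2r/3}$ for every $r>0$. In the plane, (9) gives, for $x\ne0$,

$$b_n(x)\sim m_0\left(\frac{2\Phi'(|x|)}{\pi|x|}\right)^{1/3}n^{-2/3}.$$

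5.2. *A square contour.* Let $F$ be uniform on the set

$$([-5,5]\times[-1,1])\cup([-1,1]\times[-5,5])\cup[-2,2]^2,$$

which has area 40. We claim that the region of level $1/4$ is $[-1,1]^2$.

The halfplane $\{z_1\ge1\}$ cuts off area 10. By symmetry, every point outside the square has depth less than $1/4$. Conversely, a closed halfplane meeting the square contains, up to symmetry, a halfplane $\{z_1-1+\tau(z_2-1)\ge0\}$ with $0\le\tau\le1$. Relative to $\{z_1\ge1\}$, this halfplane loses area at most $9\tau/2$. In the upper arm it gains $\int_0^4\min(\tau s,2)\,ds\ge6\tau$. Its probability is therefore at least $1/4$, which proves the claim. Condition A clearly holds.

Let $x\in\Gamma$ be at distance $t>0$ from the nearest vertex. The contour contains the segment of half-length $t$ centred at $x$, so the argument for (6) gives $\Delta(u)\ge ct|u-u_x|$. By Lemma 2 and the general bound $b_n\le Cn^{-1/2}$,

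$$b_n(x)\le C\min\{n^{-1/2},(nt)^{-1}\}.\tag{11}$$

Thus the bias is $O(1/n)$ at each fixed point of the contour other than the vertices. Nevertheless Theorem 2 applies. By (11), for a large constant $L$, at least half of $\int b_n^3\,d\sigma$ comes from points within $Ln^{-1/2}$ of a vertex.

For every $r>1$, the integral $\int b_n^r\,d\sigma$ has exact order $n^{-(r+1)/2}$. The upper bound follows from (11). The lower bound follows from (10) when $r\le3$, and from Hölder's inequality on the neighbourhoods of the vertices when $r>3$. For $0<r\le1$, (11) shows that the integral is $o(n^{-2r/3})$.

Comparison with Section 5.1 shows that, for every $r\ne3$, the order depends on the distribution.

5.3. *Pareto distribution.* The bivariate Pareto density of [14, Appendix 1] is $2(z_1+z_2-1)^{-3}$ on $\{z_1>1,z_2>1\}$. The point $(3,3)$ has two optimal halfplanes, so uniqueness fails on its contour. However, Condition A holds at every level in $(0,\sup d)$, and a line through the interior of the support contains at most two points of discontinuity of the density. Theorems 1–3 and Propositions 1 and 2 therefore all apply.

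## 6. DISCUSSION

The expansion in [14] was stated at a point where the optimal halfspace is unique and the halfspace probability is smooth. Convexity of the depth regions supplies most of this regularity. For any density, uniqueness holds $F$-almost everywhere. Under Condition A, convexity also fixes the order of the remainder, of the disagreement between sample and population influence, and of the error in the Normal approximation.

The lower bounds show that the slow convergence seen in the simulations of [14] is not special to the Normal law. Under Condition A, a flat face reduces the bias locally, but the cubic integral of the bias over the contour keeps the same order. Section 5.2 also shows why the result must be stated in integrated form: neither the upper nor the lower rate $n^{-2/3}$ holds uniformly over the points of a general contour.

The dimension is fixed throughout, and the quantitative results exclude the maximal level and levels tending to zero. Theorem 3 identifies the limiting constant only for exponents below 3. At the exponent 3 the singular part of the curvature also contributes, and we have not determined when $n^2\int_\Gamma b_n^3\,d\sigma$ converges.

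## APPENDIX 1

*Proof of Lemma 2.* Put $Y(\theta)=\sup_{|u-u_x|\le\theta}|Z_n(u)|$. The functions $\mathbf 1_{H_x}-\mathbf 1_{H(x,u)}$ form a VC-subgraph class whose index is bounded in terms of $p$. By Lemma 1(b), those with $|u-u_x|\le\theta$ have an envelope $\mathbf 1_W$ with $F(W)\le C\theta$. The uniform entropy maximal inequality [19, Theorems 2.6.7 and 2.14.1], followed by the bound on binomial moments, gives

$$\|Y(\theta)\|_k\le C_kn^{-1/2}\big\|F_n(W)^{1/2}\big\|_k\le C_k\sqrt{\theta/n},\qquad\theta\ge1/n,\quad k\ge1.$$

Take $\theta=1/(n\lambda^2)$ and $h=\lambda\theta=\sqrt{\theta/n}=1/(n\lambda)$. Splitting the directions into dyadic shells gives

$$0\le T_n(\lambda)\le Y(\theta)+\sum_{j\ge0}\big(Y(2^{j+1}\theta)-2^jh\big)_+.$$

For $s\ge0$ and $t>0$ we have $(s-t)_+\le s^3/t^2$. The $j$th term therefore has $L^q$ norm at most

$$\frac{\|Y(2^{j+1}\theta)\|_{3q}^3}{(2^jh)^2}\le C_q2^{-j/2}h.$$

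Summing over $j$ proves the lemma. ∎

## APPENDIX 2

*Proof of Theorem 3.* We use the coordinates of Section 3.3 and put $\eta=n^{-1/3}$.

*Localization.* Since $\varphi(y)=O(|y|^2)$, the region $D$ contains a ball of some radius $\rho_x>0$ touching $\Gamma$ at $x$. Lemma 1(c), with $x'=x+\rho_x(u-u_x)$, gives $\Delta(u)\ge c_x|u-u_x|^2$. By (3),

$$0\le-R_n(x)\le T_n(\eta)+\eta|\hat u_n-u_x|-c_x|\hat u_n-u_x|^2.$$

Lemma 2 gives $\|T_n(\eta)\|_q\le C_q\eta^2$. Hence $|\hat u_n-u_x|=O_P(\eta)$, and every moment of $\eta^{-2}|R_n(x)|$ is bounded in $n$.

*The random part.* Write $H_{t,s}=\{(y,z_p):z_p\le t^Ty-s\}$ and $u(t)=(t,-1)/\sqrt{1+|t|^2}$, so that $H_{t,0}=H(x,u(t))$. In the present coordinates $f(y,z_p)\le g((|y|-1/\rho)_+)$. This majorant, multiplied by $1+|y|$, is integrable over $\mathbb R^{p-1}$. The continuity assumption and dominated convergence therefore give

$$\eta^{-1}F(H_{\eta t,0}\triangle H_{\eta t',0})\to\int|(t-t')^Ty|\,f(y,0)\,dy,\tag{12}$$

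$$F(H_{t,0})-F(H_{t,s})=(\beta+o(1))\,s\qquad\text{as }(t,s)\to0.\tag{13}$$

The process $B_n(t)=\eta^{-2}Z_n(u(\eta t))$ is the empirical process indexed by the functions $n^{1/6}(\mathbf 1_{H_{0,0}}-\mathbf 1_{H_{\eta t,0}})$. For $|t|\le L$, these form VC-subgraph classes of bounded index. By Lemma 1(b), they have envelopes that are at most $n^{1/6}$ and bounded in $L^2(F)$, and their squared $L^2(F)$ distances are at most $C|t-t'|$. The covariances converge to those of $B$ by (12). By the central limit theorem for classes changing with $n$ [19, Theorem 2.11.22], $B_n$ converges weakly to $B$ in the uniform norm on every ball.

*The drift.* Put

$$\Lambda_n(t)=\eta^{-2}\Delta(u(\eta t)),\qquad\Lambda(t)=\beta\sup_y\{t^Ty-\tfrac12y^TAy\}.$$

Then $\Lambda(Ay)=\frac\beta2y^TAy$, and $\Lambda=\infty$ outside the range of $A$.

Let $t_n\to t$ and $y_n\to y$, and set $s_n=\eta^2t_n^Ty_n-\varphi(\eta y_n)$. The boundary of $H_{\eta t_n,s_n}$ passes through the point $(\eta y_n,\varphi(\eta y_n))$ of $\Gamma$. This halfspace therefore has probability at least $\alpha$. Its probability is exactly $\alpha$ if that point is regular and $\eta t_n=\nabla\varphi(\eta y_n)$. By (13),

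$$\Lambda_n(t_n)\ge\beta\{t^Ty-\tfrac12y^TAy\}+o(1),\tag{14}$$

with equality in the latter case. Taking the supremum over $y$ gives $\liminf\Lambda_n(t_n)\ge\Lambda(t)$.

Conversely, fix $y$ and choose $y_n\to y$ such that $\varphi$ is differentiable at $\eta y_n$. The convex functions $\eta^{-2}\varphi(\eta\,\cdot)$ converge to the quadratic form with Hessian $A$. By convergence of subgradients [13, Theorem 24.5], $t_n=\eta^{-1}\nabla\varphi(\eta y_n)\to Ay$. Equality in (14) then gives $\Lambda_n(t_n)\to\Lambda(Ay)$.

*Conclusion.* Let $h_n\to h$ uniformly on $\{|t|\le L\}$, with $h$ continuous. The two properties of $\Lambda_n$ just proved imply

$$\sup_{|t|\le L}(h_n-\Lambda_n)\to\sup_{|t|\le L}(h-\Lambda).$$

For the upper limit, take convergent subsequences of near-maximizers. For the lower limit, use the sequences $t_n\to Ay$ with $|Ay|<L$ and the continuity of $\Lambda$ on the range of $A$.

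By the extended continuous mapping theorem, $\sup_{|t|\le L}(B_n-\Lambda_n)$ converges in distribution to $\sup_{|t|\le L}(B-\Lambda)$. By localization, the first variable equals $-\eta^{-2}R_n(x)$ with probability arbitrarily close to one when $L$ and $n$ are large. The second increases to $M_x$ as $L\to\infty$. Together with the moment bounds, this proves (a), including the finiteness of all moments of $M_x$.

For (b), part (a) and Alexandrov's theorem give $n^{2/3}b_n(x)\to EM_x$ for $\sigma$-almost every $x$. By Theorem 2 these functions are bounded in $L^3(\sigma)$. Their $r$th powers are thus uniformly integrable for $r<3$, and the integrals converge. ∎
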